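# A Short Proof of the Sparsest Flexibility Theorem for Parallel Server Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parallel server system, a flexibility graph records which of $n$ server types can serve which of $m$ customer types. Varma and Maguluri determined the fewest edges that produce exactly $d$ resource pools. For positive integer rates with equal totals and any attainable $d$, the answer is $m+n-d$, plus one if this number exceeds $M$, the total rate divided by the greatest common divisor of the rates. Their proof uses the extreme points of the transportation polytope and needs a second construction for the extra edge. We obtain both cases from one recurrence: two pools can be merged at the cost of one edge, unless the current number of edges is a multiple of $M$, in which case two suffice. The proof is self-contained and uses no extreme points. We also give a direct proof that, for a feasible graph, the number of pools is the dimension of the subspace of state space collapse.

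## 1. Introduction

A plant can make only some products, and a call center agent can answer only some calls. A parallel server system describes such restrictions by a bipartite flexibility graph between customer types $\mathcal I$ and server types $\mathcal J$. In heavy traffic under MaxWeight scheduling, the queue length vector stays near a subspace. This is called state space collapse (SSC), and a smaller dimension reflects better pooling of the servers. Since each edge is costly, two questions arise.

- **Q1.** How is the dimension of SSC read from the graph?
- **Q2.** How few edges suffice for a prescribed dimension?

Varma and Maguluri (2021) answered both. The dimension is a combinatorial quantity, the ERP number (their Theorem 1), and the minimum number of edges has an exact formula (their Theorem 2). The purpose of this paper is a simpler proof of that formula. We keep their numbering of the two theorems.

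### 1.1. Main Contribution

Suppose that the rates are positive integers with equal totals, and let $M$ be the total divided by their greatest common divisor. Let $f(d)$ be the fewest edges in a feasible graph with ERP number $d$.

**One recurrence.** For every attainable $d\ge2$, we show that
$$f(d-1)\le f(d)+1+\mathbb 1\{M\text{ divides }f(d)\}.$$
The edge counts to which we apply this are below $m+n\le 2M$. So the only multiple of $M$ they can meet is $M$ itself. This locates the threshold in the formula and explains why the extra edge is paid only once.

**What is removed.** The original proof is the only one of the full theorem that we know. It imports three results on extreme points: their description by forests, their generation by a greedy algorithm, and their integrality. It then walks through extreme points, checking that each iterate is a forest. When the walk stops, a second construction runs a cycle through several components. We need none of the three results, no forest invariant and no second construction. Our induction carries only an edge count.

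**The queueing statement.** Appendix A answers Q1 directly, with the same balance identity that gives our lower bound. The proof of the formula does not depend on it.

### 1.2. Literature Review

#### 1.2.1. Scheduling and Process Flexibility

Stolyar (2004) analyzed MaxWeight under complete resource pooling (CRP), where the collapse is one-dimensional. Hurtado-Lange and Maguluri (2022) treated higher dimensions. Sparse design goes back to the long chain of Jordan and Graves (1995). Shi et al. (2019) proved that CRP can be achieved with $m+n$ edges but not always with $m+n-1$. The theorem of Varma and Maguluri decides between these two values and covers every attainable $d$.

#### 1.2.2. Weighted Trees

For positive integer rates, a feasible tree with positive flow on every edge exists exactly when $m+n-1\le M$. This case was known earlier in other language, from Boccara (1982) and Zannier (1995); see Lu and Song (2026) for the history. The simplest proof we know is that of Pakovich and Zvonkin (2014, Section 3), who stitch the trees of a forest together along edges of unequal weight.

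The exchange in our Proposition 1 is not new. For unequal weights it is this stitching, which is also the first phase of Algorithm 1 of Varma and Maguluri. For equal weights it is the two-component case of their second phase. Both papers observe that stitching stops only when all weights agree.

Our contribution is to apply the exchange to arbitrary assignments, including fractional ones with cycles, and to detect the obstruction from the edge count alone. For a single tree, our argument essentially reduces to that of Pakovich and Zvonkin, and we claim no gain there. The gain is that the same short induction now proves the whole theorem.

#### 1.2.3. Transportation Polytope

We use the classical northwest corner rule and the classical formula for the flow across a bridge. Appendix A uses the residual graph method associated with Dulmage and Mendelsohn (1958) and Picard and Queyranne (1980). We prove what we need from each.

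### 1.3. Outline of the Paper

Section 2 sets up the model and states the answer to Q1. Section 3 states and proves the main theorem, and Section 4 concludes.

### 1.4. Notation

We write $[k]=\{1,\dots,k\}$, and regard $\mathcal I=[m]$ and $\mathcal J=[n]$ as disjoint vertex sets. For a vector $\boldsymbol y$, let $y(S)=\sum_{i\in S}y_i$. The symbol $\mathbb 1\{\cdot\}$ denotes the indicator of a condition or the indicator vector of a set. Every graph has vertex set $\mathcal I\cup\mathcal J$ and is identified with its edge set.

## 2. Parallel Server Queues

### 2.1. Model

The heavy-traffic arrival rates $\boldsymbol\nu\in\mathbb R^m$ and service rates $\boldsymbol\mu\in\mathbb R^n$ are assumed throughout to be **positive**, with $\nu(\mathcal I)=\mu(\mathcal J)$. A flexibility graph is a set $\mathcal E\subseteq\mathcal I\times\mathcal J$.

For $S\subseteq\mathcal I$, let $N(S)$ be its set of neighbors in $\mathcal E$. Call $S$ *binding* if $\nu(S)=\mu(N(S))$. The subspace of SSC is
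$$\mathcal H=\operatorname{span}\{\mathbb 1\{S\}: S\text{ is binding}\}.$$
It is the span of the cone onto which the queues collapse under MaxWeight (Hurtado-Lange and Maguluri 2022). That fact motivates the definition, and no proof below uses it.

### 2.2. From Flexibility Graphs to Assignments

An *assignment* is a nonnegative real $m\times n$ matrix $\boldsymbol x$ with row sums $\boldsymbol\nu$ and column sums $\boldsymbol\mu$. Its *support graph* is $\mathcal B(\boldsymbol x)=\{(i,j):x_{ij}>0\}$, and $c(\boldsymbol x)$ is the number of connected components of that graph. Since the rates are positive, each component contains an edge.

The transportation polytope $\mathcal T_{\mathcal E}$ consists of the assignments with $\mathcal B(\boldsymbol x)\subseteq\mathcal E$. We call $\mathcal E$ *feasible* if $\mathcal T_{\mathcal E}\neq\emptyset$.

**Definition 1 (Varma and Maguluri).** Let $\mathcal E$ be feasible. An edge of $\mathcal E$ is *redundant* if every $\boldsymbol x\in\mathcal T_{\mathcal E}$ vanishes on it, and $\mathcal E_r$ is the set of such edges. The components of $\mathcal E\setminus\mathcal E_r$ are the *CRP components*. Their number is the *effective resource pooled (ERP) number* of $\mathcal E$.

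The following averaging argument, also used by Varma and Maguluri, lets us work with a single assignment.

**Lemma 1.** *If $\mathcal E$ is feasible, some assignment $\boldsymbol x$ has $\mathcal B(\boldsymbol x)=\mathcal E\setminus\mathcal E_r$. Conversely, for any assignment $\boldsymbol x$, the graph $\mathcal B(\boldsymbol x)$ is feasible and has ERP number $c(\boldsymbol x)$.*

*Proof.* For each non-redundant edge, choose a point of $\mathcal T_{\mathcal E}$ that is positive on it, and average these points. For the converse, $\boldsymbol x$ itself shows that $\mathcal B(\boldsymbol x)$ is feasible and has no redundant edge. $\square$

We also need one identity. For an assignment $\boldsymbol x$ and a vertex set $W$, subtracting the column sums in $W$ from the row sums in $W$ gives
$$\nu(W\cap\mathcal I)-\mu(W\cap\mathcal J)=\sum_{i\in W,\ j\notin W}x_{ij}-\sum_{i\notin W,\ j\in W}x_{ij}.\tag{1}$$

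The answer to Q1 is as follows. Its proof is in Appendix A.

**Theorem 1 (Varma and Maguluri).** *Let $\mathcal E$ be feasible, and let $\mathcal I_1,\dots,\mathcal I_d$ be the customer sets of its CRP components. Then $\mathbb 1\{\mathcal I_1\},\dots,\mathbb 1\{\mathcal I_d\}$ form an orthogonal basis of $\mathcal H$. In particular, $\dim\mathcal H$ is the ERP number.*

## 3. Sparsest Flexibility Graphs

### 3.1. The Minimum Number of Edges

A *balanced partition* is a partition of $\mathcal I\cup\mathcal J$ into nonempty blocks $W$ with $\nu(W\cap\mathcal I)=\mu(W\cap\mathcal J)$. Let $d^\star$ be the largest number of blocks in such a partition. Each block meets both sides, so $1\le d^\star\le\min\{m,n\}$. For integer rates, put
$$M=\frac{\nu(\mathcal I)}{\operatorname{GCD}(\boldsymbol\nu,\boldsymbol\mu)},\qquad d_\star=\max\{1,\ m+n-M\}.$$

**Theorem 2 (Varma and Maguluri).** *Let $\boldsymbol\nu,\boldsymbol\mu$ be positive integer vectors with equal totals. Then $d_\star\le d^\star\le m$, and the following hold.*

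*(a) No feasible graph has ERP number greater than $d^\star$.*

*(b) For $d\in[d^\star]$, every feasible graph with ERP number $d$ has at least $m+n-d+\mathbb 1\{d<d_\star\}$ edges.*

*(c) For $d\in[d^\star]$, some feasible graph with ERP number $d$ has exactly that many edges.*

By Theorem 1, the same statements hold with $\dim\mathcal H$ in place of the ERP number.

Positivity is implicit in the original statement and cannot be dropped. For $\boldsymbol\nu=(1,0)$ and $\boldsymbol\mu=(1)$, every feasible graph has ERP number 2, so (c) would fail at $d=1$.

### 3.2. Proof of Theorem 2

Scaling all rates by a common factor changes no support graph. We therefore assume $\operatorname{GCD}(\boldsymbol\nu,\boldsymbol\mu)=1$, so that the entries of every assignment sum to $M$. Define
$$f(d)=\min\{|\mathcal B(\boldsymbol x)|:c(\boldsymbol x)=d\},\qquad h(d)=m+n-d+\mathbb 1\{m+n-d>M\},$$
where the minimum is over assignments and $\min\emptyset=\infty$.

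By Lemma 1, $f(d)$ is the fewest edges in a feasible graph with ERP number $d$. For $d\ge1$, the conditions $d<d_\star$ and $m+n-d>M$ are equivalent. Thus (b) and (c) say that $f=h$ on $[d^\star]$. The key step is the following recurrence.

**Proposition 1.** *If $d\ge2$ and $f(d)<\infty$, then*
$$f(d-1)\le f(d)+1+\mathbb 1\{M\text{ divides }f(d)\}.$$

*Proof.* Let $\boldsymbol x$ attain $f(d)$. Choose edges $(i_1,j_1)$ and $(i_2,j_2)$ in different components, with weights $a=x_{i_1j_1}\le b=x_{i_2j_2}$, and with $a<b$ if possible. Put $t=a$ if $a<b$, and $t=a/2$ otherwise. In rows $i_1,i_2$ and columns $j_1,j_2$, make the exchange
$$\begin{pmatrix}a&0\\0&b\end{pmatrix}\longrightarrow\begin{pmatrix}a-t&t\\t&b-t\end{pmatrix}.$$
The result is an assignment whose support contains the path $i_1,j_2,i_2,j_1$. The only edge that can disappear is $(i_1,j_1)$, and this path joins its ends. So the two components merge, and the others are unchanged. The number of edges rises by one if $a<b$, and by two otherwise.

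In the latter case, any two edges in different components of $\mathcal B(\boldsymbol x)$ have equal weight. Two edges in the same component can both be compared with an edge of another, so all edges have weight $a$. Every rate is then an integer multiple of $a$. So is their greatest common divisor $1$, since it is an integer combination of the rates. Hence $1/a$ is an integer, and $f(d)=M/a$ is a multiple of $M$. $\square$

We now prove the theorem in three steps.

**Step 1 (Necessity).** Let $\boldsymbol x$ be an assignment with $c(\boldsymbol x)=d$. By (1), its components form a balanced partition. So $d\le d^\star$, which with Lemma 1 proves (a).

A graph on $m+n$ vertices with $d$ components has at least $m+n-d$ edges. If $\mathcal B(\boldsymbol x)$ has exactly this many, then deleting any edge $(i,j)$ separates $i$ from $j$. Apply (1) to the resulting component $W$ of $i$. The right side is $x_{ij}$, so $x_{ij}$ is a positive integer. The entries sum to $M$, and therefore $m+n-d\le M$. This proves $f(d)\ge h(d)$.

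**Step 2 (Base case).** Take a balanced partition with $d^\star$ blocks, and list the customers and the servers block by block, in the same order of blocks. Cut $(0,M]$ into consecutive intervals $P_i$ of lengths $\nu_i$, and again into consecutive intervals $Q_j$ of lengths $\mu_j$, all open on the left and closed on the right. Let $x_{ij}$ be the length of $P_i\cap Q_j$. This defines an assignment.

The nonempty intersections have distinct right endpoints, each a right endpoint of some $P_i$ or $Q_j$. The ends of the $d^\star$ blocks occur in both families, so $|\mathcal B(\boldsymbol x)|\le m+n-d^\star$. Hence $c(\boldsymbol x)\ge d^\star$, and equality holds by Step 1. It follows that
$$h(d^\star)\le f(d^\star)\le m+n-d^\star.$$
So the indicator in $h(d^\star)$ vanishes. This gives both $d_\star\le d^\star$ and $f(d^\star)=h(d^\star)$.

**Step 3 (Induction).** Suppose $2\le d\le d^\star$ and $f(d)=h(d)$. Every rate is at least $1$, so $m,n\le M$ and
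$$0<h(d)\le m+n-1<2M.$$
Thus $M$ divides $h(d)$ exactly when $h(d)=M$, that is, when $m+n-d=M$. Proposition 1 gives
$$f(d-1)\le h(d)+1+\mathbb 1\{m+n-d=M\}=h(d-1).$$
Step 1 gives the reverse inequality. Hence $f=h$ on $[d^\star]$, which proves (b) and (c). $\square$

### 3.3. An Example and Two Consequences

Take $m=n=3$ with all rates equal to $1$, so that $M=d_\star=d^\star=3$. One run of the proof is
$$\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix}\longrightarrow\begin{pmatrix}\frac12&\frac12&0\\\frac12&\frac12&0\\0&0&1\end{pmatrix}\longrightarrow\begin{pmatrix}\frac12&\frac12&0\\\frac12&0&\frac12\\0&\frac12&\frac12\end{pmatrix}.$$
The edge counts are $3,5,6$. The first exchange starts from $M$ edges and costs two. The second costs one and produces the long chain.

**Remark 1 (Extreme points).** An assignment is an extreme point of $\mathcal T_{\mathcal I\times\mathcal J}$ if and only if its support is a forest (Klee and Witzgall 1968). Under the hypotheses of Theorem 2, an extreme point with $d$ components therefore exists exactly when $f(d)=m+n-d$, that is, when $d_\star\le d\le d^\star$. This is Proposition 3 of Varma and Maguluri. It is an input to their proof and a consequence of ours.

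**Remark 2 (Real rates).** Positive real rates with equal totals and rational ratios reduce to Theorem 2 by scaling. If some ratio of two rates is irrational, no assignment has all its positive entries equal, so every exchange in Proposition 1 costs one edge. Part (a), the bound $f(d)\ge m+n-d$ and the interval construction on $(0,\nu(\mathcal I)]$ do not use integrality. Hence in this case $f(d)=m+n-d$ for all $d\in[d^\star]$.

## 4. Conclusion and Future Work

The sparsest flexibility theorem follows from one starting assignment and one repeated exchange. The exchange can cost a second edge only at a multiple of $M$, and the inequality $m+n\le2M$ leaves room for just one such multiple.

We have not revisited the results of Varma and Maguluri on mean queue length, robustness or the sequential addition of edges. A natural further problem is design when some customer–server pairs are forbidden, since the exchange needs both cross edges to be available.

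## Appendix A. The Subspace of State Space Collapse

*Proof of Theorem 1.* By Lemma 1, choose an assignment $\boldsymbol x$ with $\mathcal B(\boldsymbol x)=\mathcal E\setminus\mathcal E_r$. Form a directed graph with an arc $i\to j$ for each $(i,j)\in\mathcal E$ and an arc $j\to i$ whenever $x_{ij}>0$. Call a vertex set *closed* if no arc leaves it.

**Step 1 (The strong components are the CRP components).** Edges of $\mathcal B(\boldsymbol x)$ give arcs in both directions, so each CRP component is strongly connected.

Suppose a directed cycle used a redundant edge. Add a small $\epsilon>0$ to $\boldsymbol x$ on the cycle's arcs from $\mathcal I$ to $\mathcal J$, and subtract $\epsilon$ on its other arcs. Row and column sums are preserved, and only positive entries decrease. We obtain a point of $\mathcal T_{\mathcal E}$ that is positive on a redundant edge, which is impossible. Every arc inside a strong component lies on a directed cycle, so each strong component lies within one CRP component.

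**Step 2 (The binding sets are the sets $W\cap\mathcal I$ with $W$ closed).** For $S\subseteq\mathcal I$, identity (1) applied to $S\cup N(S)$ gives
$$\mu(N(S))-\nu(S)=\sum_{i\notin S,\ j\in N(S)}x_{ij}.$$
So $S$ is binding exactly when every arc leaving a vertex of $N(S)$ ends in $S$. In that case $S\cup N(S)$ is closed. Conversely, if $W$ is closed and $S=W\cap\mathcal I$, then $N(S)\subseteq W$, and every arc from $N(S)$ ends in $W\cap\mathcal I=S$.

**Step 3 (The span).** A closed set is a union of strong components. Hence each binding set is a union of sets $\mathcal I_l$, and $\mathcal H$ lies in the span of their indicators.

Conversely, let $C$ be the component with customer set $\mathcal I_l$, and let $W$ be the set of vertices reachable from $C$, including $C$ itself. Then $W$ is closed. So is $W\setminus C$, because a vertex of $W$ with an arc into $C$ belongs to $C$. By Step 2,
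$$\mathbb 1\{\mathcal I_l\}=\mathbb 1\{W\cap\mathcal I\}-\mathbb 1\{(W\setminus C)\cap\mathcal I\}\in\mathcal H.$$
The sets $\mathcal I_l$ are nonempty and disjoint, so their indicators form an orthogonal basis of $\mathcal H$. $\square$
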